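# Answering Queries Using Result-Bounded Views with Binding Patterns Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *result-bounded* access method returns at most $k$ of the tuples that match a lookup, and the service chooses which ones. Amarilli and Benedikt showed, for several classes of constraints, how to decide whether a query can be answered through such methods. They left open the cases of full and weakly acyclic tuple-generating dependencies (TGDs).

We show that both cases are undecidable for Boolean conjunctive queries with constants. Undecidability already holds for answering queries using views with binding patterns, a problem that is NP-complete without result bounds. It needs only a fixed set of projection-free conjunctive views with at most two inputs each, and no other constraints. It holds for every choice of bounds, and for monotone plans, relational algebra plans, and arbitrary deterministic algorithms on finite databases.

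We then locate the decidability frontier for monotone plans over unrestricted (finite or infinite) instances. For conjunctive views, the problem is NP-complete if the bounded methods have no input, and 2EXPTIME-complete if they have at most one. It is PSPACE-complete if every attribute may be bound and none has to be. For full and weakly acyclic TGDs, which may use auxiliary relations, we characterize exactly the sets of access methods for which the problem is decidable.

## 1 Introduction

A Web service is commonly described as a view over a hidden database, together with a *binding pattern* that lists the attributes the caller must supply.

**Example 1.1.** A bibliographic database has relations $\mathsf{Wrote}(a,p)$ and $\mathsf{Retracted}(p)$. It exposes the view $\mathsf{Papers}(a,p)\leftrightarrow\mathsf{Wrote}(a,p)$ with input $a$, and the view $\mathsf{Check}(p)\leftrightarrow\mathsf{Retracted}(p)$ with input $p$. Let $Q$ be $\exists p\ \mathsf{Wrote}(\text{alice},p)\wedge\mathsf{Retracted}(p)$. We can answer $Q$ by listing Alice's papers and checking each of them.

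Deciding whether such a plan exists is a basic problem of data integration. For conjunctive queries and views it is NP-complete, with or without binding patterns [13, 15]. These results assume that a call returns every matching tuple, whereas real services truncate their output. Amarilli and Benedikt [1, 2] modelled truncation by *result bounds*: if more than $k$ tuples match, the service returns any $k$ of them, and a plan must be correct whichever it picks.

**Example 1.2.** Suppose that $\mathsf{Papers}$ returns at most ten tuples. Then the plan above is wrong, because the retracted paper may be omitted.

An arbitrary tuple can nevertheless be useful as the input to another call.

**Example 1.3.** Add the view $\mathsf{Alert}(a,p,p')\leftrightarrow\mathsf{Wrote}(a,p)\wedge\mathsf{Wrote}(a,p')\wedge\mathsf{Retracted}(p')$, with inputs $a,p$ and bound ten. Now $Q$ is answerable again. We obtain any paper $p$ of Alice from $\mathsf{Papers}$, and test whether $\mathsf{Alert}$ returns something on $(\text{alice},p)$.

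The results of [1] suggest that result bounds cost little. For functional dependencies, inclusion dependencies and frontier-guarded TGDs, answerability has the same complexity with and without them. The first problem left open in [1] concerns full and weakly acyclic TGDs. These are the standard classes with a terminating chase, and answerability is decidable for them without result bounds [8, 5].

We show that result bounds destroy decidability for these classes, even when the constraints do nothing but define views. Example 1.3 shows where the difficulty starts. The paper returned by the first call need not be one that witnesses $Q$. So the analysis must introduce a new value for it, and new values enable further calls.

The first step (Section 3) is to restate the characterization of answerability from [1] in a form suited to views.

The second step (Section 4) is the main result. There is a fixed set of projection-free views, each with at most two inputs, for which answerability of Boolean conjunctive queries with constants is undecidable. The proof does not depend on the values of the bounds, on the plan language, or on whether databases are finite.

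Third, we show that the features used in this construction are needed, for monotone plans over unrestricted instances. If the bounded methods have at most one input, the problem is 2EXPTIME-complete, and if they have none it is NP-complete (Section 5). If all inputs are optional, so that truncation is the only restriction, it is PSPACE-complete (Section 6).

Last, we return to full and weakly acyclic TGDs (Section 7). Here one bounded method with one input is enough for undecidability. We prove a dichotomy that covers every set of access methods. Table 1 in Section 8 collects the results. Three proofs are deferred to the appendix.

**Related work.** The closest work is that of Amarilli and Benedikt [1, 2]. We use their model, their characterization of answerability, and their technique of blowing up instances. They build on work about plans under access restrictions and constraints [8, 5] and about determinacy [14]. Their undecidability results concern constraints for which query containment is itself undecidable. Containment is decidable for all the constraints in our undecidability results.

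Other undecidability results about views have different causes. Determinacy of conjunctive queries is undecidable [11], but its monotone variant is in NP [13, 14]. Monotone determinacy becomes undecidable with recursive queries or with background rules [4]. Our main result uses neither negation, recursion, nor background rules. Bounded rewriting using views [6] limits cardinalities in the data, so accesses there remain deterministic. Work on crawling top-$k$ interfaces [17] counts the calls needed to extract a table.

Our reductions use three known tools: trellis automata [7], nondeterministic constraint logic [12], and the description of accessible values by a monadic Datalog program [9].

## 2 Preliminaries

**Data and queries.** An *instance* is a finite or infinite set of facts. A *query* is a Boolean conjunctive query (CQ), possibly with constants. We identify a conjunction of atoms with its canonical database. Homomorphisms fix the constants of the query under consideration, and $I\to I'$ means that there is a homomorphism from $I$ to $I'$. A query is a *core* if all its endomorphisms are automorphisms. Every query is equivalent to a core.

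**Integrity constraints.** A *TGD* is a constant-free sentence $\forall\vec x\,(\varphi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y))$, where $\varphi$ and $\psi$ are nonempty conjunctions of atoms. Variables that occur on both sides are *exported*. A TGD is *full* if $\vec y$ is empty. Full TGDs are *weakly acyclic* in the sense of [10]. The only property of weak acyclicity that we use is the bound on the chase recalled in Section 7.

**Access model.** A *schema* consists of a signature, a finite set $\Sigma$ of TGDs, and a finite set of *methods*. A method has a relation, a set of *input* positions, and possibly a *result bound* $k\ge1$. Its other positions are *outputs*. An *access* consists of a method and a *binding* of its inputs to values. A *valid output* of an access is the set of all matching facts, unless there is a bound $k$ and more than $k$ facts match. In that case it is any set of $k$ matching facts. A *selection* assigns a valid output to each access.

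A method with no outputs is *Boolean*, and a bound has no effect on it. We call a method *truncating* if it has a bound and is not Boolean, and *exact* otherwise.

**Plans and answerability.** An *RA-plan* is a finite sequence of commands that fill temporary tables. A command either evaluates a relational algebra expression over earlier tables, or calls a method on every binding produced by such an expression. Expressions may use constants, as in Example 1.1. A plan is *monotone* if it does not use difference.

A plan *answers* $Q$ if it returns the truth value of $Q$ on every instance satisfying $\Sigma$, under every selection. We call $Q$ *monotone answerable* if some monotone plan answers it. We add "in the finite" when only finite instances are considered.

For the main result we also allow a *strategy*: any deterministic procedure that makes accesses adaptively, with arbitrary bindings. It answers $Q$ in the finite if it stops with the truth value of $Q$ on every finite instance satisfying $\Sigma$, under every selection. A plan that answers $Q$, in either sense, gives such a strategy.

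**Views.** A *view schema* has *base* relations, which have no methods, and *view* relations. Its only constraints are one definition
$$V(\vec v)\leftrightarrow\exists\vec z\ \varphi_V(\vec v,\vec z)$$
for each view. The *body* $\varphi_V$ is a constant-free conjunction of base atoms, and the *head variables* $\vec v$ are distinct and occur in it. Each definition is a pair of TGDs. Both are full when $V$ is *projection-free*, that is, when $\vec z$ is empty.

Queries over a view schema use only base relations. We identify an instance satisfying the definitions with its base facts. The *expansion* $\mathsf{Exp}(J)$ of a set $J$ of view facts replaces each fact by its body, with fresh values for $\vec z$.

## 3 Reducing to Runs

A run records a database that satisfies the query, together with the facts that a caller has seen after exhausting all accesses.

**Definition 3.1.** Let $I$ satisfy $\Sigma$ and $Q$, and let $J\subseteq I$. A value is *known* if it occurs in $J$ or is a constant of $Q$. The pair $(I,J)$ is a *run* for $Q$ if, for every access on known values:

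- if the method is exact, then $J$ contains all matching facts of $I$;
- if the method is truncating and $I$ has a matching fact, then so does $J$.

The run is *conclusive* if every instance that contains $J$ and satisfies $\Sigma$ also satisfies $Q$.

**Proposition 3.2.** *A query is monotone answerable if and only if all runs for it are conclusive.*

This combines two results of [1], namely the equivalence with access monotonic-determinacy and choice simplification for TGDs. Since we treat the constants of $Q$ as initially known, we give a proof in Appendix A.

The proof uses the *blow-up* $I^{(k)}$ of an instance, also from [1]. Each value gets $k$ copies, one of which is the value itself, and each fact is asserted on all combinations of copies. Collapsing the copies maps $I^{(k)}$ homomorphically onto its subinstance $I$. The two instances satisfy the same TGDs and the same queries.

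**Universal runs.** A homomorphism of runs $(I,J)\to(I',J')$ is a homomorphism $I\to I'$ that sends $J$ into $J'$. If the first run is conclusive then so is the second, because entailment of a CQ under TGDs is preserved by homomorphisms. A run is *universal* if it maps to every run. Thus $Q$ is monotone answerable exactly when a universal run is conclusive.

**The generic run of a view schema.** Start with $D_0=Q$. At stage $i\ge1$, choose a truncating access on known values that has a match in $D_{i-1}$ and has not yet been served. Let $V$ be its view. Let $\nu_i$ send the input variables to the binding, and all other variables of $\varphi_V$ to distinct fresh values. Put $D_i=D_{i-1}\cup\nu_i(\varphi_V)$, and call the fact $V(\nu_i(\vec v))$ *returned*.

For $i\geq 0$, let $J_i$ be the least set that contains the facts returned so far and all view facts of $D_i$ that match an exact access on known values. Choose accesses fairly, and let $(D,J)$ be the limit. We call it the *generic run*.

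**Lemma 3.3.** *Over a view schema, $Q$ is monotone answerable if and only if $Q\to\mathsf{Exp}(J)$. Moreover, there are homomorphisms $r_i:D_i\to D_{i-1}$ that fix $D_{i-1}$ pointwise, and they compose to a homomorphism $r:D\to Q$ that fixes $Q$ pointwise.*

*Proof.* By fairness, $(D,J)$ is a run. To map it to a run $(I',J')$, start with a match of $Q$ in $I'$ and proceed by stages. The access served at stage $i$ is sent to an access on known values that has a match. So $J'$ contains a matching fact, and we send the fresh values to a match of the body that witnesses this fact. Facts added for exact accesses are sent into $J'$ by the definition of a run.

Hence $(D,J)$ is universal. It is conclusive exactly when $Q\to\mathsf{Exp}(J)$, since $\mathsf{Exp}(J)$ yields all facts of $J$ and maps to every instance that does. Finally, $r_i$ sends the fresh values of stage $i$ to the match in $D_{i-1}$ that enabled the stage. ∎

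## 4 Undecidability with Two Inputs

We now state the main result.

**Theorem 4.1.** *There is a fixed finite set of projection-free views over unary and binary base relations, each with one method having at most two inputs, such that the following holds for every assignment of result bounds to the methods. No decidable set of Boolean CQs with constants*

- *contains every query that is monotone answerable, and*
- *contains no query for which all strategies fail in the finite.*

*In particular, answerability is undecidable for monotone plans and for RA-plans, both over all instances and in the finite, and for strategies in the finite.*

The obstacle to a simulation is the second part of Lemma 3.3. A view cannot derive anything: every stage of the generic run only copies a pattern that is already present. We therefore put into the query one hidden value that has every pattern the computation will need. Calls produce known, partial copies of this value, and the computation takes place on these copies. The query becomes answerable when a known copy carries an accepting state.

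**The source problem.** Let $\Delta$ be a finite set of *colors* containing $0$ and $\mathsf{acc}$, and let $f:\Delta^2\to\Delta$ satisfy $f(0,0)=0$. For a nonempty word $w=w_1\cdots w_n$ over $\Delta$, define rows $\gamma_t:\mathbb Z\to\Delta$ as follows. The row $\gamma_0$ holds $w$ at positions $1,\dots,n$ and $0$ elsewhere, and
$$\gamma_{t+1}(j)=f(\gamma_t(j-1),\gamma_t(j)).$$
We say that $w$ *accepts* if $\mathsf{acc}$ occurs in some row. It *vanishes* if it does not accept and some row is identically $0$.

**Lemma 4.2.** *There are $\Delta$ and $f$ such that no decidable set contains all accepting words and no vanishing word.*

*Proof.* Take a Turing machine that, on input $e$, runs program $e$ on $e$. If the result is $0$, it enters its accepting state on a blank cell. If the result is $1$, it erases its tape and halts without accepting. These two sets of inputs are recursively inseparable.

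Describe a step of the machine by a local rule $g:\Gamma^3\to\Gamma$ on cell contents. Here $0$ is a blank cell without the head, and we let the head disappear after erasing. Let $\mathsf{acc}$ be the accepting state on a blank cell. Take $\Delta=\Gamma\cup\Gamma^2$, with $(0,0)$ identified with $0$. For $a,b,d\in\Gamma$, put $f(a,b)=(a,b)$ and $f((a,b),(b,d))=g(a,b,d)$. Let $f$ be $0$ elsewhere. Then two steps of $f$ perform one step of $g$, up to a shift. ∎

Fix such $\Delta$ and $f$ for the rest of the paper.

**Trellises.** A *trellis* is a set of *cells*. Each cell $u$ has a color $\mathrm{col}(u)$, a set of *left parents* and a set of *right parents*, which are cells. A pair $(x_1,x_2)$ is *adjacent* if some right parent of $x_1$ is a left parent of $x_2$. The trellis is *closed* if, for every adjacent pair $(x_1,x_2)$, some cell of color $f(\mathrm{col}(x_1),\mathrm{col}(x_2))$ has left parent $x_1$ and right parent $x_2$.

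The trellis $\mathsf{Seed}_w$ has cells $z_0,\dots,z_n$ of color $0$ without parents, and cells $u_0,\dots,u_{n+1}$. The cell $u_j$ has color $\gamma_0(j)$, left parent $z_{\max(j-1,0)}$ and right parent $z_{\min(j,n)}$. Its adjacent pairs form the directed path $u_0,\dots,u_{n+1}$ with a loop at each end.

We extend the seed to a trellis $T_w$ whose cells are the $z_j$ and all walks in this graph. A walk with $t+1$ vertices has *height* $t$, so the walks of height $0$ are the $u_j$. For $t\ge1$, the left parent of a walk omits its last vertex and the right parent omits its first. Its color is $f$ applied to the colors of these two parents.

**Lemma 4.3.** *If $w$ accepts, then $T_w$ has a cell of color $\mathsf{acc}$. If $w$ vanishes, then $\mathsf{Seed}_w$ extends to a finite closed trellis with no such cell.*

*Proof.* Let $\kappa(j)=\min(\max(j,0),n+1)$. The walks of height $t$ are the sequences $u_{\kappa(j-t)},\dots,u_{\kappa(j)}$ for $j\in\mathbb Z$. By induction on $t$, this walk has color $\gamma_t(j)$, which proves the first claim. Two adjacent walks have the same height and are the parents of a walk of the next height, so $T_w$ is closed.

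Suppose that $w$ vanishes, with $\gamma_t$ identically $0$. Delete all walks of height greater than $t$. Add one cell $\bot$ of color $0$, whose left and right parents are $\bot$ and all walks of height $t$. The only new adjacent pair is $(\bot,\bot)$. The cell $\bot$ serves as the required child for this pair and for all pairs of height $t$. ∎

**The views.** The base relations are $H$ and $C_a$ for $a\in\Delta$, which are unary, and $L,R,K,E$, which are binary. We use four abbreviations. Their auxiliary variables are renamed apart at each use.

$$\begin{aligned}
\mathsf{Port}(y,v)&:=L(y,v)\wedge R(y,v)\wedge K(y,v)\\
\mathsf{Top}(v,h)&:=E(v,h)\wedge\mathsf{Port}(h,v)\wedge\textstyle\bigwedge_{a\in\Delta}C_a(h)\\
\mathsf{Link}(p,y)&:=E(s_1,p)\wedge L(s_2,s_1)\wedge K(s_2,s_3)\wedge E(s_3,y)\\
\mathsf{Junc}(y,m)&:=E(m,p')\wedge\mathsf{Link}(p',y)
\end{aligned}$$

The views are the following, for $a,b\in\Delta$. Every variable of a body is a head variable.

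- $\mathsf{Pair}_{a,b}$ has inputs $x_1,x_2$ and body
$$\begin{aligned}&C_a(x_1)\wedge C_b(x_2)\wedge\mathsf{Junc}(x_1,m_1)\wedge\mathsf{Junc}(x_2,m_2)\wedge R(z,m_1)\wedge L(z,m_2)\\&\wedge\ L(x_1,m)\wedge R(x_2,m)\wedge E(m,p)\wedge C_{f(a,b)}(p).\end{aligned}$$
- $\mathsf{Attach}_a$ has inputs $p,v$ and body $C_a(p)\wedge H(v)\wedge\mathsf{Link}(p,y)\wedge C_a(y)\wedge\mathsf{Port}(y,v)$.
- $\mathsf{Gate}$ has inputs $x,v$ and body $C_{\mathsf{acc}}(x)\wedge K(x,v)\wedge\mathsf{Top}(v,h)$.
- Each base relation has a view that copies it, with a Boolean method.

The first line of $\mathsf{Pair}$ tests adjacency, and the second asks for a child. Then $\mathsf{Attach}$ connects the child to a hub value, so that it can serve as a parent in turn. Splitting the work between two calls keeps the number of inputs at two.

**The query.** We encode a trellis $T$ as an instance $\mathsf{Enc}(T)$. Its values are a *hub* $c$, the cells, and a *junction* $\hat u$ for each cell $u$. Its facts are $H(c)$ and, for each cell $u$:

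- $C_{\mathrm{col}(u)}(u)$ and $\mathsf{Port}(u,c)$;
- $E(\hat u,u)$, $L(\hat u,\hat u)$ and $K(\hat u,\hat u)$;
- $L(x,\hat u)$ for each left parent $x$ of $u$, and $R(x,\hat u)$ for each right parent $x$ of $u$.

Regarding the values of $\mathsf{Enc}(\mathsf{Seed}_w)$ as constants, let
$$Q_w:=\mathsf{Enc}(\mathsf{Seed}_w)\wedge\exists h\ \mathsf{Top}(c,h).$$

**Lemma 4.4.** *If $w$ accepts, then $Q_w$ is monotone answerable.*

*Proof.* Let $(I,J)$ be a run, and fix $h$ such that $\mathsf{Top}(c,h)$ holds in $I$. For each cell $u$ of $T_w$, we find a known value $y_u$ such that the following hold in $I$:

1. $C_{\mathrm{col}(u)}(y_u)\wedge\mathsf{Port}(y_u,c)$;
2. if $u$ has left parent $u'$ and right parent $u''$, then $\mathsf{Junc}(y_u,m)\wedge L(y_{u'},m)\wedge R(y_{u''},m)$ for some $m$.

For a cell of the seed, take $y_u=u$ and $m=\hat u$. In $\mathsf{Junc}$, send $p'$ to $u$ and $s_1,s_2,s_3$ to $\hat u$.

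For the other cells we use induction on height. Let $u$ have parents $u',u''$, of colors $a,b$. They are adjacent, so by (1) and (2) the first line of $\mathsf{Pair}_{a,b}$ has a match with binding $(y_{u'},y_{u''})$. The second line is matched by $m=c$ and $p=h$. So $J$ contains a matching fact. It gives a known value $p$ such that, for some $m$,
$$L(y_{u'},m)\wedge R(y_{u''},m)\wedge E(m,p)\wedge C_{\mathrm{col}(u)}(p).$$
Next, $\mathsf{Attach}_{\mathrm{col}(u)}$ has a match with binding $(p,c)$, namely $s_1=m$, $s_2=y_{u'}$, $s_3=c$ and $y=h$. So $J$ contains a matching fact, and we let $y_u$ be its value for $y$. Then (1) holds. Also $E(m,p)\wedge\mathsf{Link}(p,y_u)$ holds, which gives (2).

By Lemma 4.3, some cell $u$ has color $\mathsf{acc}$. Then $\mathsf{Gate}$ has a match with binding $(y_u,c)$, so $J$ contains a matching fact. This fact entails $\exists h\,\mathsf{Top}(c,h)$. Through the Boolean methods, $J$ also entails $\mathsf{Enc}(\mathsf{Seed}_w)$. The run is therefore conclusive, and Proposition 3.2 applies. ∎

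For the other direction, we show that a closed trellis lets the service respond without ever using the hidden value.

**Lemma 4.5.** *Let $T$ be a closed trellis with no cell of color $\mathsf{acc}$, and let $h$ be a new value. Consider an access whose binding avoids $h$. If it has a match in $\mathsf{Enc}(T)\cup\mathsf{Top}(c,h)$, then it has one in $\mathsf{Enc}(T)$.*

*Proof.* Every fact of $\mathsf{Top}(c,h)$ contains $h$, which settles the Boolean methods. An input that occurs in a $C_a$-atom must be bound to a cell of color $a$. Hence $\mathsf{Gate}$ has no match. For $\mathsf{Attach}_a$, the binding must be $(u,c)$ for a cell $u$ of color $a$. Then $y=u$ and $s_1=s_2=s_3=\hat u$ is a match in $\mathsf{Enc}(T)$.

For $\mathsf{Pair}_{a,b}$, first consider a match of $\mathsf{Junc}(u,m)$ in the larger instance, where $u$ is a cell.

- The only $E$-fact that ends in $u$ starts at $\hat u$, so $s_3=\hat u$.
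- The only $K$-fact that ends in $\hat u$ is its loop, so $s_2=\hat u$.
- The only $L$-fact that starts at $\hat u$ is its loop, so $s_1=\hat u$.
- The only $E$-fact that starts at $\hat u$ ends in $u$, so $p'=u$, and hence $m=\hat u$.

Now let the binding be the pair of cells $(x_1,x_2)$. We have $m_1=\hat x_1$ and $m_2=\hat x_2$. By $R(z,m_1)$, the value $z$ is a right parent of $x_1$, and in particular a cell. By $L(z,m_2)$, it is then a left parent of $x_2$. So the first line of the body is matched within $\mathsf{Enc}(T)$, and $(x_1,x_2)$ is adjacent. Since $T$ is closed, the pair has a child $u$ of color $f(a,b)$. The second line is matched by $m=\hat u$ and $p=u$. ∎

**Lemma 4.6.** *If $w$ vanishes, then no strategy answers $Q_w$ in the finite.*

*Proof.* Let $T$ be the finite trellis of Lemma 4.3, let $k$ be the largest bound, and put $I=\mathsf{Enc}(T)^{(k)}$. No $E$-fact of $I$ starts at $c$, so $Q_w$ is false in $I$. Run a supposed strategy on $I$ under any selection. It makes finitely many accesses and returns false.

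Choose a value $h$ that occurs neither in $I$ nor in any binding used. The finite instance $I^+=I\cup\mathsf{Top}(c,h)$ satisfies $Q_w$. We claim that every output received is also valid for $I^+$.

This is clear for an access with no match in $I^+$. Otherwise, collapse the copies and apply Lemma 4.5. We obtain a match in $\mathsf{Enc}(T)$ for the collapsed binding. It lifts to a match in $I$ for the original binding, with an arbitrary copy chosen for each non-input variable. If the method is Boolean, its only matching fact was therefore returned. If not, at least $k$ facts match in $I$, so the output had the full size allowed by the bound. In both cases it is valid for $I^+$.

So under some selection the strategy returns false on $I^+$, a contradiction. ∎

*Proof of Theorem 4.1.* The views depend only on $\Delta$ and $f$, and $Q_w$ is computable from $w$. By Lemmas 4.4 and 4.6, a decidable set as in the statement would contradict Lemma 4.2. ∎

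The same proof works with views of arity at most three if projection is allowed. It suffices to keep only $x_1,x_2,p$ in the head of $\mathsf{Pair}$, and only $p,v,y$ in the head of $\mathsf{Attach}$.

Without result bounds, a rewriting needs only linearly many view atoms [13, 15]. With them, no bound of this kind survives.

**Corollary 4.7.** *Over the schema of Theorem 4.1, no computable function of $Q$ bounds the size of a smallest monotone plan for a monotone answerable query $Q$.*

*Proof.* All methods are bounded, so a given plan receives a computably bounded number of facts. Suppose it errs on some instance. Keep one match of the body for each fact received, and one match of $Q$ if there is any. The outputs stay valid and the truth value of $Q$ is unchanged, so the plan errs on this small instance too. Correctness of a given plan is thus decidable. A computable size bound would then make monotone answerability decidable. ∎

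## 5 Decidability with at Most One Input

From now on we study monotone answerability over all instances. We first show that two inputs are necessary in Theorem 4.1.

**Theorem 5.1.** *Consider view schemas with arbitrary exact methods. Monotone answerability is NP-complete if every truncating method has no input. It is 2EXPTIME-complete if every truncating method has at most one input.*

We use the following result of [3]; see also [16], where the lower bound is in Section 5.4. Entailment of a CQ from a finite instance is in 2EXPTIME under TGDs that each export at most one variable. It is 2EXPTIME-hard under TGDs that each export exactly one.

*Proof.* Let $(D,J)$ be the generic run, and let $|Q|$ be the number of atoms of $Q$. If $Q\to\mathsf{Exp}(J)$, then the homomorphism uses the expansions of at most $|Q|$ facts.

*No input.* The instance $D$ consists of $Q$ and one fresh body for each truncating method whose body maps to $D$, or equivalently to $Q$. So $D$ has polynomial size. We guess these methods and their matches in $Q$. We then guess a sequence of facts obtained by exact accesses, each with a match of its body. One fact per value of $D$, and $|Q|$ more, suffice. Finally we guess a homomorphism from $Q$ to the expansion of the returned and guessed facts. Every successful guess describes part of the generic run, so this is an NP algorithm.

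For hardness, take constant-free queries $Q,Q'$ on disjoint variables. Use one projection-free view with body $Q\wedge Q'$ and an exact method without inputs. Then $Q$ is monotone answerable if and only if $Q'\to Q$.

*At most one input.* Introduce a unary relation $\mathsf{Kn}$ for the known values, and relations $\mathsf{Ret}_V$ for the returned facts. For a truncating method on $V$ with input $x$, take the TGD
$$\mathsf{Kn}(x)\wedge\varphi_V\ \to\ \exists\cdots\ \varphi_V'\wedge\mathsf{Ret}_V(\vec v\,')\wedge\textstyle\bigwedge_j\mathsf{Kn}(v_j'),$$
where the prime renames every variable except $x$, and the renamed variables are existential. If there is no input, omit $\mathsf{Kn}(x)$ and rename all variables. For an exact method on $V$ with inputs $\vec x$, and each head variable $y$, take
$$\textstyle\bigwedge_j\mathsf{Kn}(x_j)\wedge\varphi_V\to\mathsf{Kn}(y).$$

Each of these TGDs exports at most one variable. Chase them from $Q$ with its constants in $\mathsf{Kn}$, firing each TGD once per assignment of its exported variables. The result is $D$, annotated with the known values and returned facts. So we can evaluate any CQ on this annotated instance in 2EXPTIME.

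Now enumerate, up to renaming of non-constants, the exponentially many sets $J'$ of at most $|Q|$ view facts such that $Q\to\mathsf{Exp}(J')$. The query is monotone answerable exactly when one of them maps to $J$. A fact is in $J$ if and only if it is returned, or its body has a match and the inputs of some exact method on its view are known. Thus $J'\to J$ is expressed by a union of exponentially many CQs of polynomial size. We test each of them.

The lower bound is proved in Appendix B. ∎

## 6 Decidability with Optional Inputs

The view $\mathsf{Gate}$ of Section 4 is hard to call only because its inputs are mandatory. We now remove this feature.

A view schema has *optional inputs* if each view is of one of two kinds. A *complete* view has one exact method, without inputs. A *limited* view has a result bound and one method with that bound for every subset of its positions. This describes an interface that accepts any selection of the form "attribute = constant" on any set of attributes, followed by a LIMIT clause. The methods are not listed in the input, which only states the kind of each view and its bound.

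**Theorem 6.1.** *Monotone answerability is PSPACE-complete for view schemas with optional inputs. Hardness holds for queries without constants or self-joins.*

The generic run may still be infinite. But we will see that it suffices to follow one copy of $Q$ at a time, and to remember which of its values are known.

**States and moves.** Assume that $Q$ is a core. Let $A$ consist of the constants of $Q$ and the terms that occur in the facts of complete views over the instance $Q$. A *state* is a set $S$ of terms of $Q$ that contains $A$.

Let $V$ be a view and $\mu:\varphi_V\to Q$ a homomorphism. The substitution $\mu_S$ agrees with $\mu$ on the head variables $v$ such that $\mu(v)\in S$. It sends every other variable to a new value, distinct for each choice of $V$, $\mu$ and the variable.

There is a *move* from $S$ to a state $S'$ if, for some limited view $V$ and some $\mu$, there is a homomorphism
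$$g:Q\to Q\cup\mu_S(\varphi_V)$$
that sends each term of $S'\setminus A$ into $S$ or to the $\mu_S$-image of a head variable. A state $S$ is *final* if $Q\to\bigcup_{V,\mu}\mu_S(\varphi_V)$, where $V$ ranges over all views.

**Lemma 6.2.** *The core $Q$ is monotone answerable if and only if a final state is reachable from $A$.*

*Proof.* Let $(D,J)$ be the generic run. For $p:Q\to D$, let $S(p)$ be the set of terms $q$ such that $p(q)$ is known. It always contains $A$.

*If.* Suppose that $S\subseteq S(p)$, and take any $V$ and $\mu$. Then $J$ contains a $V$-fact that agrees with $p\circ\mu$ on the head variables $v$ with $\mu(v)\in S$. For a limited view, this follows by binding exactly those variables. For a complete view, $J$ contains all $V$-facts.

So $p$ extends to $\mu_S(\varphi_V)$ in such a way that all head variables get known values. If $g$ witnesses a move to $S'$, then $S'\subseteq S(p\circ g)$. Hence every reachable state $S$ is contained in some $S(p)$.

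The same $V$-facts give homomorphisms $\mu_S(\varphi_V)\to\mathsf{Exp}(J)$ that agree with $p$ on $S$. Different bodies share only terms of $S$, so these homomorphisms combine. If $S$ is final, we obtain $Q\to\mathsf{Exp}(J)$.

*Only if.* Let $r$ and $r_i$ be as in Lemma 3.3. A known value is a constant of $Q$, or was created for a head variable at some stage, or occurs in a fact of a complete view. In the first and last cases, $r$ sends it into $A$. So:

$(*)$ Every known value $d$ with $r(d)\notin A$ was created for a head variable.

Call $p:Q\to D$ a *section* if $r\circ p$ is the identity. We show by induction on $i$ that $S(p)$ is reachable for every section $p:Q\to D_i$. If $i=0$, then $p$ is the identity, and $S(p)=A$ by $(*)$.

Let $i\geq1$. Then $r_i\circ p$ is a section into $D_{i-1}$, so $S=S(r_i\circ p)$ is reachable. Let $V$ be the view of stage $i$, and put $\mu=r\circ\nu_i$. Define $g(q)=q$ if $p(q)$ is a value of $D_{i-1}$, and $g(q)=\mu_S(v)$ if $p(q)$ is the fresh value $\nu_i(v)$.

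To see that $g$ is a homomorphism, let $\alpha$ be an atom of $Q$. If $p(\alpha)\in D_{i-1}$, then $g(\alpha)=\alpha$. Otherwise $p(\alpha)=\nu_i(\beta)$ for an atom $\beta$ of $\varphi_V$. Let $q$ and $v$ occupy the same position in $\alpha$ and $\beta$.

- If $v$ is not an input, then $g(q)=\mu_S(v)$ by definition.
- If $v$ is an input, then $p(q)$ is a known value of $D_{i-1}$. So $q\in S$ and $\mu(v)=r(p(q))=q$. Hence $g(q)=q=\mu_S(v)$.

Thus $g(\alpha)=\mu_S(\beta)$. Now let $q\in S(p)\setminus A$. If $p(q)$ is a value of $D_{i-1}$, then $g(q)=q\in S$. Otherwise, by $(*)$, $g(q)$ is the image of a head variable. So $g$ witnesses a move from $S$ to $S(p)$, which completes the induction.

Finally, suppose that $g:Q\to\mathsf{Exp}(J)$. Choose $e:\mathsf{Exp}(J)\to D$ that fixes the values of $J$. Since $Q$ is a core, $r\circ e\circ g$ is an automorphism. After precomposing $g$ with its inverse, we may assume that $p=e\circ g$ is a section. We show that the reachable state $S=S(p)$ is final.

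For each fact of $J$, write its expansion as $\nu(\varphi_V)$ and put $\mu=r\circ e\circ\nu$. Define $g'(q)=q$ if $g(q)$ is a value of $J$. Define $g'(q)=\mu_S(v)$ if $g(q)$ is the fresh value $\nu(v)$ of an expansion. Each atom $\alpha$ of $Q$ has $g(\alpha)=\nu(\beta)$ in some expansion. If a head variable $v$ of $\beta$ faces the term $q$ of $\alpha$, then $p(q)=\nu(v)$ is known, so $\mu_S(v)=q=g'(q)$. At the other positions, $g'(q)=\mu_S(v)$ by definition. Hence $g'(\alpha)=\mu_S(\beta)$, and $S$ is final. ∎

*Proof of Theorem 6.1.* The core of $Q$ can be computed in polynomial space. States have polynomial size. Moves can be checked in NP, and so can finality, since at most $|Q|$ bodies are needed. By Lemma 6.2 and Savitch's theorem, the problem is in PSPACE. The lower bound is proved in Appendix C. ∎

## 7 Full and Weakly Acyclic TGDs

Projection-free views are defined by full TGDs. So Theorem 4.1 already answers the question of [1], with a fixed set of constraints. We now determine exactly which methods are responsible.

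An *interface* is a finite set of relations with methods. We call a method *generative* if it is truncating, has at least one input, and is not dominated. Here a method is *dominated* if some exact method on the same relation has a subset of its inputs.

**Theorem 7.1.** *Fix an interface. Consider monotone answerability when the input is a Boolean CQ with constants and a set of TGDs, both of which may use additional relations without methods.*

1. *If the interface has a generative method, the problem is undecidable for full TGDs, and hence for weakly acyclic TGDs.*
2. *Otherwise, it is in EXPTIME for full TGDs and in 2EXPTIME for weakly acyclic TGDs. These bounds also hold when the interface is part of the input.*

*Proof of (1).* Take a generative method on a relation $R$, with input positions $X$. Write $R[x,y]$ for the atom with $x$ at all positions of $X$ and $y$ at all others. Write $R\langle x,y\rangle$ for the atom with $x$ at all positions of $X$, with $y$ at the first output position, and with distinct new variables elsewhere.

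Given a word $w$ of length $n$, we use new relations $N$, $U$, $B$ and $P_a$ for $a\in\Delta$. The first four rules compute the rows $\gamma_t$ along an $N$-path that starts at $s$:

$$\begin{aligned}
N(s,x_1)\wedge\textstyle\bigwedge_{j<n}N(x_j,x_{j+1})&\to P_0(s,s,s)\wedge\textstyle\bigwedge_{j\le n}P_{w_j}(s,s,x_j)\wedge B(s,x_n)\\
B(s,y)\wedge N(y,y')&\to B(s,y')\wedge P_0(s,s,y')\\
P_0(s,x,s)\wedge N(x,x')&\to P_0(s,x',s)\\
P_a(s,x,y)\wedge P_b(s,x,y')\wedge N(y,y')\wedge N(x,x')&\to P_{f(a,b)}(s,x',y')
\end{aligned}$$

Suppose that the $N$-facts reachable from $s$ form a simple path $s=d_0,\dots,d_\ell$. If $\ell\geq n$, the $P$-facts derived with first argument $s$ are exactly $P_{\gamma_t(j)}(s,d_t,d_j)$ for $0\le t,j\le\ell$. This follows by induction, using $\gamma_t(0)=0$. If $\ell<n$, none is derived.

We add three more rules:
$$R\langle x,y\rangle\to N(y,x),\qquad N(y,x)\wedge U(h)\to R[x,h]\wedge R[y,h],\qquad P_{\mathsf{acc}}(s,x,y)\to U(s).$$
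The query is $Q=\exists y\,h\ N(y,c)\wedge U(h)$. We show that it is monotone answerable exactly when $w$ accepts, which is undecidable by Lemma 4.2.

Suppose that $w$ accepts, and take any run. By $Q$ and the second added rule, the access that binds all inputs to $c$ has a match. So $J$ contains a fact $R\langle c,x_1\rangle$. By the first two added rules, the access on $x_1$ also has a match, and so on. Thus $J$ entails an $N$-walk $x_\ell,\dots,x_1,c$ for every $\ell$. A walk is a homomorphic image of a path, so for large $\ell$ the rules derive $U(x_\ell)$. The run is conclusive.

Suppose that $w$ does not accept. Identify $c$ with $0$, let $J=\{R[i,i+1]:i\in\mathbb N\}$, and let $I$ be the closure of $J\cup\{U(h)\}$ under the rules, for a new value $h$. As long as $U(h)$ is the only $U$-fact, the $R$-facts outside $J$ are $R[i,h]$ and $R[h,h]$. The $N$-facts are then $N(i+1,i)$, $N(h,i)$ and $N(h,h)$. From a number $i$, only the path $i,i-1,\dots,0$ is reachable, so $U(i)$ is never derived. This description therefore holds for $I$.

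The pair $(I,J)$ is a run whose known values are the natural numbers. Indeed, consider a method on $R$.

- If it has an input outside $X$, then all facts that match a known binding are in $J$.
- Otherwise it is truncating, because our method is not dominated. Any known binding that has a match is matched by some $R[i,i+1]$.

All other relations of the interface are empty. Finally, the closure of $J$ is contained in $I$ and does not mention $h$. So it has no $U$-fact, and the run is not conclusive. ∎

*Proof of (2).* For a dominated truncating method, the condition of Definition 3.1 follows from the condition for the dominating method. So we may discard these methods. The remaining truncating methods have no input.

Let $I_0$ be the chase of $Q$. For each relation that has a truncating method and is nonempty in $I_0$, add one fact on distinct fresh values. Chase again to obtain $I$. The added facts map into $I_0$, so $I\to I_0$, and no further relation has become nonempty. Let $J$ be the least subset of $I$ that contains the added facts and is closed under exact accesses on known values. Then $(I,J)$ is a run.

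This run is universal. Given a run $(I',J')$, map $I_0$ to $I'$. Send each added fact to a fact of the same relation in $J'$, which exists by Definition 3.1. Extend the map along the second chase. By induction, $J$ is sent into $J'$.

It remains to chase $J$ and evaluate $Q$. For full TGDs, all instances involved have polynomially many values, which gives EXPTIME. For weakly acyclic $\Sigma$, an instance of size $m$ can be chased in time $(m+|\Sigma|)^{2^{\mathrm{poly}(|\Sigma|)}}$, by the termination proof in [10]. Three successive chases thus take doubly exponential time. ∎

## 8 Summary and Conclusion

**Table 1.** Monotone answerability of Boolean CQs with constants, over all instances.

| Constraints | Methods | Complexity |
|---|---|---|
| Views | No result bounds | NP-complete [13, 15] |
| Views | Truncating methods have no input | NP-complete (Theorem 5.1) |
| Views | Truncating methods have at most one input | 2EXPTIME-complete (Theorem 5.1) |
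| Views | Truncating methods have at most two inputs | Undecidable (Theorem 4.1) |
| Views | Optional inputs | PSPACE-complete (Theorem 6.1) |
| Full / weakly acyclic TGDs | No generative method | In EXPTIME / 2EXPTIME (Theorem 7.1) |
| Full / weakly acyclic TGDs | Some generative method | Undecidable (Theorem 7.1) |

We have shown that answering queries using views is decidable with binding patterns alone and with result bounds alone, but undecidable with both. A truncated call acts like an existential quantifier whose witness can be passed to the next call. This is why termination of the chase for the constraints does not make answerability decidable.

Theorem 4.1 covers all the plan languages defined here, and finite as well as unrestricted instances. Our decidability results cover only monotone plans over unrestricted instances. We have not determined their finite counterparts, in particular for strategies, which can exploit the fact that a finite service must eventually repeat a value.

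## References

[1] A. Amarilli and M. Benedikt. When can we answer queries using result-bounded data interfaces? *PODS*, 2018. Extended version: arXiv:1706.07936.

[2] A. Amarilli and M. Benedikt. When can we answer queries using result-bounded data interfaces? *Logical Methods in Computer Science* 18(2), 2022.

[3] J.-F. Baget, M.-L. Mugnier, S. Rudolph, and M. Thomazo. Walking the complexity lines for generalized guarded existential rules. *IJCAI*, 2011.

[4] M. Benedikt, S. Kikot, J. Marti, and P. Ostropolski-Nalewaja. Monotone rewritability and the analysis of queries, views, and rules. arXiv:2407.14907, 2024.

[5] M. Benedikt, J. Leblay, B. ten Cate, and E. Tsamoura. *Generating Plans from Proofs*. Morgan & Claypool, 2016.

[6] Y. Cao, W. Fan, F. Geerts, and P. Lu. Bounded query rewriting using views. *ACM TODS* 43(1), 2018.

[7] K. Culik II, J. Gruska, and A. Salomaa. Systolic trellis automata. *International Journal of Computer Mathematics* 15, 1984.

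[8] A. Deutsch, B. Ludäscher, and A. Nash. Rewriting queries using views with access patterns under integrity constraints. *Theoretical Computer Science* 371(3), 2007.

[9] O. Duschka, M. Genesereth, and A. Levy. Recursive query plans for data integration. *Journal of Logic Programming* 43(1), 2000.

[10] R. Fagin, P. Kolaitis, R. Miller, and L. Popa. Data exchange: semantics and query answering. *Theoretical Computer Science* 336(1), 2005.

[11] T. Gogacz and J. Marcinkowski. The hunt for a red spider: conjunctive query determinacy is undecidable. *LICS*, 2015.

[12] R. Hearn and E. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343(1–2), 2005.

[13] A. Levy, A. Mendelzon, Y. Sagiv, and D. Srivastava. Answering queries using views. *PODS*, 1995.

[14] A. Nash, L. Segoufin, and V. Vianu. Views and queries: determinacy and rewriting. *ACM TODS* 35(3), 2010.

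[15] A. Rajaraman, Y. Sagiv, and J. Ullman. Answering queries using templates with binding patterns. *PODS*, 1995.

[16] S. Rudolph, M. Thomazo, J.-F. Baget, and M.-L. Mugnier. Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485, 2014.

[17] C. Sheng, N. Zhang, Y. Tao, and X. Jin. Optimal algorithms for crawling a hidden database in the Web. *PVLDB* 5(11), 2012.

## A Proofs for Section 3: Reducing to Runs

We prove Proposition 3.2.

**If all runs are conclusive, there is a plan.** Start with $I=Q$ and $J=\emptyset$, and apply the following steps fairly:

- fire a TGD of $\Sigma$ in $I$;
- add to $J$ a fact of $I$ that matches an exact access on known values;
- for a truncating access on known values that has a match in $I$, add to both $I$ and $J$ a matching fact with distinct fresh output values.

The limit is a run, so it is conclusive. By compactness, the finite set $J_0$ built after some number $t$ of steps already entails $Q$ under $\Sigma$.

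Consider the plan that performs $t$ rounds. Each round calls every method on every binding formed from the constants of $Q$ and the values retrieved so far. The plan returns true if $J_0$ maps homomorphically to the retrieved facts. It is monotone, and $Q$ holds whenever it returns true.

Conversely, let $I'$ satisfy $\Sigma$ and $Q$, and fix a selection. By induction on $i\le t$, the instance built after $i$ steps has a homomorphism to $I'$ that sends the current $J$ to facts retrieved within $i$ rounds. For a step of the first kind, we extend the homomorphism because $I'$ satisfies $\Sigma$. For the second kind, the image of the fact is retrieved in the next round. For the third kind, the image of the access has a nonempty output, and we send the fresh fact to any member of it. So the plan returns true.

**If some run is not conclusive, there is no plan.** Let $(I,J)$ be such a run, and let $I'\supseteq J$ satisfy $\Sigma$ but not $Q$. Suppose that a monotone plan answers $Q$. Let $k\geq1$ be at least as large as all bounds, and pass to $I^{(k)}$, $I'^{(k)}$ and $J^{(k)}$. By renaming values, we may assume that the only constants of the plan that occur in these instances are those of $Q$.

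Consider an access whose binding uses constants of $Q$ and values of $J^{(k)}$. If it is exact, all its matches in $I^{(k)}$ lie in $J^{(k)}$. If it is truncating and has a match in $I^{(k)}$, then it has at least $k$ matches in $J^{(k)}$, obtained by varying the copy at an output position. So $I^{(k)}$ has a selection that answers all these accesses within $J^{(k)}$.

The instance $I'^{(k)}$ has a selection that returns a superset on each of these accesses, because a nonempty output of a truncating method can be reused unchanged. By induction on the commands, each table computed on $I^{(k)}$ contains only plan constants and values of $J^{(k)}$, and is included in the corresponding table computed on $I'^{(k)}$. The plan returns true on $I^{(k)}$, and hence on $I'^{(k)}$, where $Q$ is false. This is a contradiction. ∎

## B Proofs for Section 5: Decidability with at Most One Input

We prove the 2EXPTIME lower bound of Theorem 5.1. Let $F$ be a finite instance, and let $\Theta$ be a set of TGDs that each export one variable. We may assume that the query to be entailed is $\exists x\,\mathsf{Goal}(x)$. To ensure this, mark the constants of the original query by new unary relations in $F$, replace them by marked variables, and turn the query into a rule.

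The idea is to let truncating methods create every possible rule application in advance. Each application carries a hidden *token*, which an exact method reveals once the application is justified.

**The construction.** For each relation $R$, let $R^*$ have one more position, which holds a token. For each rule $\theta=\beta\to\exists\vec y\,\eta$ with exported variable $x$, take a ternary relation $N_\theta$. Define

$$\begin{aligned}
\mathsf{Block}_\theta(x,\vec y,s,t)&:=N_\theta(x,s,t)\wedge\textstyle\bigwedge_{R(\vec u)\in\eta}R^*(\vec u,t),\\
\mathsf{Stub}(y,e)&:=\textstyle\bigwedge_{\theta}\mathsf{Block}_\theta(y,e,\dots,e)\wedge\mathsf{Block}_\theta(e,e,\dots,e).
\end{aligned}$$

Regard the values of $F$ as constants, and let $c$ be one more constant. The query is
$$Q=\exists e\,o\ \ \mathsf{Secret}(o)\wedge\bigwedge_{R(\vec a)\in F}R^*(\vec a,c)\wedge\bigwedge_{a\text{ a value of }F}\mathsf{Stub}(a,e).$$
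The views are as follows. Variables that are not displayed in a head are existential.

- $\mathsf{Gen}_\theta(x,\vec y,s)$ has body $\mathsf{Block}_\theta(x,\vec y,s,t)\wedge\bigwedge_{y\in\vec y}\mathsf{Stub}(y,e)$. Its method is truncating, with input $x$.
- For $\beta=\bigwedge_{j\le m}R_j(\vec u_j)$, the view $\mathsf{Fire}_\theta(t_1,\dots,t_m,s,t)$ has body $\bigwedge_jR_j^*(\vec u_j,t_j)\wedge N_\theta(x,s,t)$. Its method is exact, and $t$ is its only output.
- $\mathsf{Gate}(t,\vec v)$ has as its body $\mathsf{Goal}^*(x,t)$ together with the atoms of $Q$, in which the constants are replaced by variables $\vec v$. Its method is Boolean.

**Correctness.** Consider the generic run $(D,J)$. Call *nodes* the values of $F$ and the values created for variables $\vec y$. Call *stub values* the variable $e$ of $Q$ and the values created for $e$.

No stub value is ever known. It could first become known only as the output $t$ of some $\mathsf{Fire}_\theta$. But an $N_\theta$-fact whose last argument is a stub value has the same value as its middle argument, which is an input.

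Every node $a$ is known and has a stub value $e$ with $\mathsf{Stub}(a,e)$. So each $\mathsf{Gen}_\theta$ has a match on $a$, which sends all other variables to $e$. It has no match on other known values, since $N_\theta$-facts start only at nodes and stub values. Hence $D$ contains exactly one fresh block for each node $a$ and rule $\theta$. The value $s$ of this block is known.

Call $R(\vec a)$ *present* if $D$ contains $R^*(\vec a,t)$ for some known $t$. The present facts are those of $F$ and those of the blocks whose token is known. By the definition of $\mathsf{Fire}_\theta$, the token of the block for $(a,\theta)$ becomes known exactly when $\beta$ has a match in the present facts with $x\mapsto a$. So the present facts form the chase of $F$ by $\Theta$ in which each rule fires once per value of its exported variable.

If this chase contains a $\mathsf{Goal}$-fact, then $J$ contains a $\mathsf{Gate}$-fact that binds $\vec v$ to the constants of $Q$. Its expansion satisfies $Q$. Otherwise $J$ contains no $\mathsf{Gate}$-fact, so $\mathsf{Exp}(J)$ has no $\mathsf{Secret}$-fact. Lemma 3.3 completes the reduction. ∎

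## C Proofs for Section 6: Decidability with Optional Inputs

We prove the lower bound of Theorem 6.1. A *constraint graph* is an undirected graph of degree at most three whose edges have weight $1$ or $2$. An orientation is *legal* if every vertex has incoming weight at least $2$. Suppose we are given a legal orientation and an edge. Deciding whether that edge can be reversed, by reversing one edge at a time and staying legal, is PSPACE-complete [12].

**Operators.** Let the *propositions* be the pairs $(e,u)$, meaning that edge $e$ points to its endpoint $u$. Let $*$ be the proposition that the designated edge is reversed. An *operator* is a triple $(\mathit{pre},\mathit{add},\mathit{del})$ of disjoint sets of propositions. It applies to a set $P\supseteq\mathit{pre}$ and yields $(P\setminus\mathit{del})\cup\mathit{add}$. We use the following operators.

- One operator has no precondition, adds the initial orientation, and deletes all other propositions.
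- Let $e=\{u,v\}$ be an edge, and let $Y$ be a set of other edges at $v$ of total weight at least $2$. Then there is an operator with $\mathit{pre}=\{(e',v):e'\in Y\}$, $\mathit{add}=\{(e,u)\}$ and $\mathit{del}=\{(e,v)\}$.

Every reachable orientation can be obtained from $\emptyset$ by operators. Conversely, by induction, every set obtained from $\emptyset$ by applying operators and passing to subsets is contained in a reachable orientation. So a set containing $*$ can be obtained in this way exactly when the edge can be reversed.

**The construction.** The query $Q$ has variables $o$, $z$, and $g_i,t_i$ for each proposition $i$. Its atoms are
$$O_i(o,g_i),\quad G_i(g_i,t_i),\quad M_i(t_i)\quad\text{for each }i,\qquad N(t_*,z),\qquad Z(z).$$
It has no self-joins, so it is a core. Every view body will be a subset of $Q$, so the only choice of $\mu$ is the inclusion.

The complete views are $O_i(o,g_i)$, with both variables in the head, and $\exists t_*\,N(t_*,z)$. Thus $A$ consists of $o$, $z$ and the $g_i$. A state $S$ is determined by $P(S)=\{i:t_i\in S\}$.

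There is one limited view for each operator. Call $i$ *written* if it is in $\mathit{add}\cup\mathit{del}$, and *touched* if it is written or in $\mathit{pre}$.

- The body has all atoms $O_i$, the atoms $G_i$ for touched $i$, and the atoms $M_i$ for written $i$. It also has $N(t_*,z)$ if $*$ is written.
- The head has $g_i$ for untouched $i$, has $t_i$ for $i\in\mathit{pre}\cup\mathit{add}$, and has $z$ if it occurs.

There are two more limited views, both with head $t_*$. The view $\mathsf{Fin}$ has body $N(t_*,z)\wedge Z(z)$, and $\mathsf{Rest}$ has all other atoms of $Q$.

**Operators give moves.** Suppose that $\mathit{pre}\subseteq P(S)$. Apply $\mu_S$ to the variables of the operator's view, and fix the other variables of $Q$. The variables that change are $o$, the touched $g_i$, and some of the written $t_i$. All atoms that contain them are in the body, so this map is a homomorphism. It witnesses a move to the state with propositions $(P(S)\setminus\mathit{del})\cup\mathit{add}$.

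**Moves come from operators.** Take a move from $S$ to $S'$, witnessed by a view $V$ and a homomorphism $g$. Each variable is either fixed by $g$ or sent to its new copy. In the second case we call it *displaced*. If a variable is displaced, then every atom that contains it belongs to $\varphi_V$, and $g$ agrees with $\mu_S$ on that atom.

Either $P(S')\subseteq P(S)$, or there is some $i\in P(S')\setminus P(S)$. For each such $i$, the variable $t_i$ is a displaced head variable. This excludes $\mathsf{Fin}$, which lacks $M_*$, and $\mathsf{Rest}$, which lacks $N$. So $V$ belongs to an operator, and $i\in\mathit{add}$ because $M_i$ is in its body.

The variable $g_i$ shares an atom with $t_i$ and is existential, so it is displaced. For the same reason, so are $o$, all touched $g_j$, and all $t_j$ with $j\in\mathit{del}$. These $t_j$ are existential, so they are not in $S'$. For $j\in\mathit{pre}$, the atom $G_j$ gives $g(t_j)=\mu_S(t_j)$. But $t_j$ cannot be displaced, since $M_j$ is not in the body. Hence $t_j\in S$. So the operator applies to $P(S)$, and $P(S')$ is a subset of its result.

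**Final states.** If $t_*\in S$, the bodies of $\mathsf{Fin}$ and $\mathsf{Rest}$ share $t_*$ and together form a copy of $Q$, so $S$ is final.

Conversely, let $S$ be final. The relation $Z$ occurs only in $\mathsf{Fin}$, so $z$ must be sent to its new copy in that body. By the atom $N(t_*,z)$, the variable $t_*$ is sent to $\mu_S(t_*)$ in the same body. If $t_*\notin S$, this is a new value with no $M_*$-fact, which is impossible.

So a final state is reachable exactly when the designated edge can be reversed. Lemma 6.2 completes the reduction. ∎
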